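# Near-Optimal Minimization of Peakless Functions on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function evaluations are needed to minimize a peakless function on a known connected graph $G$ with $n$ nodes. Peakless functions are a graph analogue of convex functions, and the existing guarantees for them depend on the maximum degree. We determine the query complexity of every graph up to a factor of $O(\log n)$, using a polynomial-time computable parameter $c(G)$ that we call the nested degree. Every deterministic algorithm needs at least $c(G)-1$ queries in the worst case, and every bounded-error randomized algorithm needs at least a third of that. Conversely, a deterministic polynomial-time algorithm uses at most $c(G)\lceil 8\log n\rceil$ queries. The nested degree can be far below the maximum degree: it is at most $5$ on all $3$-connected planar graphs. Finally, the deterministic query complexity is $\Omega(c(G)\log(n/c(G)))$ on some graphs, and approximating it within any constant factor is NP-hard.

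**Keywords:** Graph function optimization · Graph convexity · Query complexity.

## 1 Introduction

We study the minimization of a function on the nodes of a known graph when evaluating the function is expensive. Sandrock, Lüderssen, Thiessen, and Gärtner [13] began the theoretical analysis of this problem for the *peakless functions* of Chepoi [2]. By a reduction to graph search, they showed that $4\Delta\log n$ queries suffice on graphs with $n$ nodes and maximum degree $\Delta$. They also showed that complete trees require $\Omega(\Delta\log n/\log\Delta)$ queries.

These bounds describe the hardest graphs of a given degree. They do not say on which graphs the convexity assumption makes optimization efficient, and they give nothing on networks with large hubs. For example, a star needs $n-1$ queries. If we connect its leaves by a path, the maximum degree is unchanged and graph search still needs $\Omega(n)$ queries. Yet $O(\log n)$ evaluations now suffice.

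We show that a single parameter governs the problem on all graphs. On a chordal graph it is obtained by choosing a node, recursing into every connected component of its neighborhood, and counting the largest number of nodes that can be chosen in this way. We call it the *nested degree* $c(G)$. We contribute the following results for connected graphs:

1. We show that every graph either needs no queries or has a chordal induced subgraph with exactly the same query complexity (Theorem 1).
2. We show that $c(G)-1$ queries are necessary for deterministic algorithms, and $(c(G)-1)/3$ for bounded-error randomized ones (Theorem 2).
3. We give a deterministic polynomial-time algorithm that uses at most $\lceil 8\log n\rceil$ batches of at most $c(G)$ queries each (Theorem 3). This is our main result.
4. For deterministic algorithms, we show that some graphs need $\Omega(c(G)\log(n/c(G)))$ queries (Theorem 4). Moreover, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm is within a constant factor of optimal on all graphs (Theorem 5).

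Consequently, a class of graphs admits minimization with polylogarithmically many queries if and only if its nested degree is polylogarithmic.

## 2 Preliminaries

Let $G=(V,E)$ be a connected, undirected, unweighted graph with $n$ nodes. We identify node sets with the subgraphs they induce. We write $N(v)$ for the neighborhood of $v$, and $N[v]=N(v)\cup\{v\}$. Logarithms have base $2$.

A function $f:V\to\mathbb R$ is *peakless* if every induced path $(u,v,w)$ satisfies

$$f(u)<f(v)\ \Longrightarrow\ f(v)<f(w). \tag{1}$$

This is equivalent to the definition in [2, 13]. Property (1) is preserved by restriction to induced subgraphs and by strictly increasing transformations of the values. We call $u$ *lower* than $v$ if $f(u)<f(v)$.

An algorithm knows $G$, queries values of an unknown peakless $f$, and must output a global minimizer. The *query complexity* $q(G)$ is the smallest worst-case number of queries of a deterministic algorithm. A randomized algorithm must succeed with probability at least $2/3$ on every peakless function.

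A walk is *locally-shortest* if any three consecutive nodes form an induced path. By (1), once $f$ strictly increases along such a walk, it keeps doing so. Along a locally-shortest walk starting at a minimizer, $f$ is therefore first constant and then strictly increasing. In particular, every non-minimizer has a lower neighbor. The existence of locally-shortest walks is a reachability question on ordered pairs of adjacent nodes, so it can be decided in polynomial time.

A set is *totally convex* if it contains all locally-shortest walks between its nodes, including those that return to their starting node. Such a set is connected, and intersections of such sets are totally convex. Chepoi [2] proved that the totally convex sets are exactly the sublevel sets of peakless functions. By truncating and shifting, we obtain for each non-empty totally convex $X$ a peakless function $h_X\ge 0$ that vanishes exactly on $X$.

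A graph is *chordal* if it has no induced cycle with more than three nodes. We use three known facts about connected chordal graphs.

- Every single node is a totally convex set [13, Lemma 1].
- There are at most $n$ maximal cliques. They can be arranged in polynomial time in a *clique tree*, in which the cliques containing any given node form a subtree [8].
- The nodes can be ordered in polynomial time so that the earlier neighbors of each node form a clique [7].

An injective function is peakless exactly if the lower neighbors of each node form a clique. Hence, the third fact provides a fixed injective peakless function $g$. For any peakless $f$, order the nodes lexicographically by $(f,g)$. This order is again peakless: at a peak, (1) would force the three values of $f$ to be equal, so $g$ would have a peak. Our algorithms only compare values, so on chordal graphs we may assume that $f$ is injective.

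## 3 Optimizing Peakless Functions on Arbitrary Graphs

We first reduce the problem to chordal graphs and define the nested degree. We then prove the lower and upper bound. In the last part, we show that neither the bound nor the algorithm can be made optimal up to a constant on all graphs.

### 3.1 Reduction to Chordal Graphs

The *core* of $G$ is the set $U$ of nodes $v$ for which $\{v\}$ is totally convex. These are the nodes that can be the unique minimizer of a peakless function. A node lies outside $U$ exactly if a locally-shortest walk of positive length starts and ends at it. Thus, $U$ can be computed in polynomial time.

**Theorem 1.** *If $U$ is empty, one can find in polynomial time a node that minimizes every peakless function on $G$. Otherwise, $U$ is connected and chordal, and $G$ and $U$ have the same deterministic and the same randomized query complexity.*

The proof uses two properties of totally convex sets.

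**Lemma 1.** *(a) If $s\in U$, then $N[s]$ is totally convex.*

*(b) Let $X\neq\emptyset$ be totally convex and let $g$ be a peakless function on $X$ with negative values. Then the function $f$ that equals $g$ on $X$ and $h_X$ elsewhere is peakless.*

*Proof.* (a) Suppose that a locally-shortest walk between nodes of $N[s]$ leaves $N[s]$. It has a subwalk $(a,\dots,z)$ with $a,z\in N(s)$ whose interior is non-empty and avoids $N[s]$. Then $(s,a,\dots,z,s)$ is locally-shortest, contradicting $s\in U$.

(b) Let $(u,v,w)$ be an induced path with $f(u)<f(v)$. If $v\in X$, then $u\in X$. In this case $f(v)<f(w)$ follows from (1) for $g$ if $w\in X$, and from $f(w)>0$ otherwise. If $v\notin X$, then $h_X(u)<h_X(v)$. Hence $h_X(w)>h_X(v)>0$, and again $f(v)<f(w)$. $\square$

*Proof of Theorem 1.* We first show that $U$ is totally convex. Let $(w_0,\dots,w_m)$ be a locally-shortest walk with $m\ge2$ and $w_0,w_m\in U$. By induction on $m$, it suffices to show $w_1\in U$. The function $h=h_{\{w_m\}}$ strictly increases along the reversed walk, so $h(w_1)<h(w_0)$.

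Suppose that $(w_1,a,b,\dots,w_1)$ is a locally-shortest walk. It stays in $N[w_0]$ by Lemma 1(a), and $b$ has distance two from $w_1$. So $(w_1,w_0,b)$ is an induced path, and (1) gives $h(b)>h(w_0)>h(w_1)$. But the walk also stays in the sublevel set $\{h\le h(w_1)\}$, a contradiction. Thus, $U$ is totally convex and hence connected. It is chordal because an induced cycle with more than three nodes is a locally-shortest walk.

*Claim.* If $X\ne\emptyset$ is totally convex, then every peakless $f$ has a minimizer in $X\cup U$.

*Proof of Claim.* The set $Z$ of minimizers of $f$ is totally convex. Choose $t\in Z$ with the smallest value of $h_X$, and suppose that $t\notin X\cup U$. There is a locally-shortest walk $(t,a,b,\dots,t)$. It stays in $Z$ and in $\{h_X\le h_X(t)\}$, so $h_X$ is constant on it. Since $t\notin X$, it has a neighbor $u$ with $h_X(u)<h_X(t)$, and $u\notin Z$ by the choice of $t$. By (1) for $h_X$, the path $(u,t,a)$ is not induced, so $u$ is adjacent to $a$. The same argument for $(u,a,b)$ shows that $u$ is adjacent to $b$. Now $(t,u,b)$ is an induced path with both ends in $Z$, contradicting $u\notin Z$. This proves the claim.

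If $U=\emptyset$, let $X$ be a minimal non-empty totally convex set. By the claim and minimality, $X\subseteq Z$ for every peakless $f$. To find such an $X$, close each single node under locally-shortest walks and take a smallest result.

If $U\neq\emptyset$, the claim with $X=U$ shows that it suffices to minimize the restriction of $f$ to $U$. Conversely, after a fixed increasing transformation, Lemma 1(b) extends any peakless function on $U$ by larger values that are known in advance. So an algorithm for $G$ also gives one for $U$. $\square$

### 3.2 The Nested Degree

For a connected chordal graph $H$, define recursively

$$c(H)=\max_{v\in H}\Big(1+\sum_{C}c(C)\Big), \tag{2}$$

where $C$ ranges over the components of the neighborhood of $v$ in $H$. For a general graph with core $U$, let $c(G)=c(U)$, or $c(G)=0$ if $U$ is empty.

By induction, $c(H)$ lies between the clique number of $H$ and $|H|$. It follows that $c(G)\le\Delta+1$, with equality on trees.

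**Lemma 2.** *The nested degree can be computed in polynomial time.*

*Proof.* We work inside a non-empty core. For a possibly empty clique $S$, let $\Gamma(S)$ be the set of nodes adjacent to all of $S$. Let $\sigma(S)$ be the sum of $c(C)$ over the components $C$ of $\Gamma(S)$. For such a component, (2) reads
$$c(C)=\max_{v\in C}\big(1+\sigma(S\cup\{v\})\big).$$
Call $S$ *terminal* if $\Gamma(S)$ is empty or disconnected. Then
$$c(C)=\max\big\{|S'\setminus S|+\sigma(S') : S'\text{ terminal},\ S\subsetneq S'\subseteq S\cup C\big\}.$$
For "$\le$", follow optimal choices of $v$ until the clique becomes terminal. For "$\ge$", add the nodes of $S'\setminus S$ one at a time.

If $\Gamma(S)$ is empty, then $S$ is a maximal clique. If $\Gamma(S)$ is disconnected, then $S$ is the intersection of two maximal cliques that extend it into different components. So there are at most $n^2$ terminal cliques. We evaluate $\sigma$ on them in order of decreasing size and finally compute $\sigma(\emptyset)=c(G)$. $\square$

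The recursion branches only at cliques that separate the graph. This gives bounds that do not depend on the degree.

**Lemma 3.** *If $G$ is $k$-connected and has no subgraph $K_{k,\ell}$, then $c(G)\le k+\ell-1$. In particular, $c(G)\le5$ for every $3$-connected planar graph.*

*Proof.* Let $S\subseteq U$ be a clique with $|S|<k$, and let $x,y\in\Gamma(S)$, with $\Gamma$ taken in the core. Some induced $x$-$y$ path of $G$ avoids $S$. By total convexity, it lies in $U$ and in $N[s]$ for all $s\in S$. Hence, $\Gamma(S)$ is connected or empty. So the first $k$ choices in (2) involve no branching, and at most $\ell-1$ common neighbors remain after them. Planar graphs have no subgraph $K_{3,3}$. $\square$

### 3.3 Lower and Upper Bound on the Query Complexity

By Theorem 1, we may assume throughout the proofs of this section that $G$ is chordal. We start with the lower bound.

**Theorem 2.** *Every connected graph $G$ satisfies $q(G)\ge c(G)-1$. Every randomized algorithm makes at least $(c(G)-1)/3$ queries in expectation on some peakless function.*

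For an injective peakless $f$ on a connected chordal graph $H$, define the *certificate* of $f$ recursively. It consists of the minimizer $t$ and the certificates of the restrictions of $f$ to the components of the neighborhood of $t$ in $H$.

**Lemma 4.** *(a) Some injective peakless function on $G$ has a certificate of size $c(G)$.*

*(b) If $x$ is in the certificate of $f$, then lowering $f(x)$ below all other values keeps the function peakless.*

*Proof.* (a) Let $v$ attain the maximum in (2). By induction, each component $C$ of $N(v)$ has a function with a certificate of size $c(C)$. Combine these functions using distinct negative values, and put $v$ below all of them. In $N[v]$, the lower neighbors of each node now form a clique. Extend the function to $G$ by Lemma 1 and break ties as in Section 2.

(b) The recursion reaches $x$ through graphs $G=H_0\supset\dots\supset H_i$ with minimizers $v_0,\dots,v_i=x$, and these minimizers form a clique. We claim that the lower neighbors of $v_j$ are exactly $v_0,\dots,v_{j-1}$. Lower neighbors form a clique, so any further one would be adjacent to all of $v_0,\dots,v_j$. It would then belong to $H_0,\dots,H_j$ in turn, contradicting the choice of $v_j$.

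When we lower $x$, only $v_0,\dots,v_{i-1}$ gain a lower neighbor. Their lower neighbors remain inside the clique $\{v_0,\dots,v_i\}$. $\square$

*Proof of Theorem 2.* Take $f$ from Lemma 4(a), with minimizer $t$. For each of the other $c(G)-1$ nodes $x$ of its certificate, some peakless function differs from $f$ only at $x$ and has unique minimizer $x$. A deterministic algorithm must therefore query $x$ on input $f$. A randomized algorithm outputs $t$ with probability at least $2/3$ on $f$ and at most $1/3$ on the modified function. So it queries $x$ on input $f$ with probability at least $1/3$. $\square$

Next, we show that this obstruction is the only one, up to a logarithmic factor.

**Theorem 3.** *There is a deterministic polynomial-time algorithm that minimizes peakless functions on every connected graph $G$ in at most $\lceil8\log n\rceil$ rounds. Each round queries a batch of at most $c(G)$ nodes.*

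The algorithm cannot afford to inspect a whole neighborhood, so it may not learn in which direction the minimizer lies. Instead, it maintains the part of a certificate suggested by the answers so far, and it searches many branches in parallel. From now on, $f$ is injective and $Q$ denotes the set of queried nodes.

A *region* is a connected set $B$ together with a clique $S_B$ disjoint from it. Its *kernel* $\ker B$ is the set of nodes in $B$ adjacent to all of $S_B$, and we require it to be non-empty. We build a tree $\mathcal T(Q)$ of regions, starting from the root $V$ with $S_V=\emptyset$:

- If $\ker B$ contains no queried node, then $B$ is *open* and has no children.
- Otherwise, the *pivot* of $B$ is the lowest queried node $v$ of $\ker B$. The children of $B$ are the components $B'$ of $B\setminus\{v\}$ that have a non-empty kernel with respect to $S_{B'}=S_B\cup\{v\}$.

Kernels shrink along every branch, so pivots get higher as we descend. Regions that are incomparable in the tree are disjoint.

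**Lemma 5.** *(a) Every kernel is connected.*

*(b) Pairwise incomparable regions $B_1,\dots,B_r$ of $\mathcal T(Q)$ satisfy $\sum_i c(\ker B_i)\le c(G)$.*

*(c) If the minimizer $t$ has not been queried, it lies in an open region.*

*Proof.* (a) Join two nodes of $\ker B$ by an induced path in $B$. By Lemma 1(a), this path lies in $N[s]$ for every $s\in S_B$, and hence in $\ker B$.

(b) Let $B$ have pivot $v$. By (a), the kernels of its children are distinct components of $N(v)\cap\ker B$. By (2), their nested degrees sum to less than $c(\ker B)$. The statement follows by induction on the tree.

(c) We descend from the root and maintain a region $B$ containing $t$ whose lowest kernel node is unqueried. The root has this property. Suppose that $B$ has a pivot $v$. Since $v$ is not the minimizer of the connected graph $\ker B$, it has a lower neighbor $u\in\ker B$. An induced path in $B$ from $t$ to $u$ is increasing and so avoids $v$. Hence, $t$ and $u$ lie in the same component $B'$ of $B\setminus\{v\}$. This component is a child of $B$ with $u\in\ker B'$. Its lowest kernel node is lower than $v$ and therefore unqueried. The descent can only end in an open region. $\square$

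The queries of the algorithm are cliques inside kernels. The next lemma adapts the clique separator theorem for chordal graphs [9] to this restriction.

**Lemma 6.** *For every region $B$ and every $Y\subseteq B$, one can find in polynomial time a clique $K\subseteq\ker B$ such that each component of $B\setminus K$ that meets $\ker B$ contains at most $|Y|/2$ nodes of $Y$.*

*Proof.* Take a clique tree $T$ of $B\cup S_B$, and assign each node of $Y$ to a maximal clique containing it. Let $M_0$ be a centroid, so that each component of $T-M_0$ is assigned at most $|Y|/2$ nodes. The maximal cliques containing $S_B$ form a non-empty subtree. Let $M$ be its member closest to $M_0$, and set $K=M\setminus S_B$.

Let $D$ be a component of $B\setminus K$ containing a node $x\in\ker B$. All maximal cliques meeting $D$ lie in a single component $T'$ of $T-M$, and one of them contains $S_B\cup\{x\}$. So the neighbor of $M$ in $T'$ contains $S_B$, and the choice of $M$ implies $M_0\notin T'$. Thus, $T'$ lies in one component of $T-M_0$, which gives $|D\cap Y|\le|Y|/2$. $\square$

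Call a node $t$ *consistent* if no locally-shortest walk starting at $t$ visits a queried node and later a lower queried node. The minimizer is always consistent. Considering an induced path from $t$ to $x$ gives the following property:

> $(*)$ If a connected set $B$ contains a consistent node $t$ and a queried node $x$, then some $t$-$x$ path in $B$ avoids all queried nodes higher than $x$.

**The algorithm.** We maintain a set $X$ of *candidates*, each of which lies in an open region. Initially, $Q=\emptyset$ and $X=V$. A *group* is a non-empty intersection of $X$ with an open region. A group $Y$ has weight $w(Y)=|Y|^2$, and $w(B)$ denotes the total weight of the groups contained in a region $B$. While $X\neq\emptyset$, we perform the following round.

1. For each group $Y$, let $B_Y$ be the region closest to the root with $Y\subseteq B_Y$ and $w(B_Y)<2w(Y)$.
2. *Select* $Y$ if no proper ancestor of $B_Y$ has the form $B_{Y'}$ for another group $Y'$.
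3. For each selected $Y$, query the clique $K_Y$ that Lemma 6 provides for $B_Y$ and $Y$.
4. Recompute $\mathcal T(Q)$. Keep the candidates that are consistent and lie in an open region.

When $X$ is empty, we output the lowest queried node.

Step 1 balances two goals. The regions of the selected groups are disjoint, which limits the number of queries. They are also close enough to the root that a query which fails to split or eliminate its group eliminates other groups of at least the same weight.

**Lemma 7.** *Every round reduces the total weight $W$ of the groups by at least $W/6$.*

*Proof.* Let $\mathcal T$ and $\mathcal T'$ be the trees before and after the round. A region of $\mathcal T$ *persists* if all its proper ancestors keep their pivots, in which case it is also a region of $\mathcal T'$. A persisting region is *overturned* if it had a pivot in $\mathcal T$ and has a different one in $\mathcal T'$. Overturned regions are pairwise incomparable, and every region that does not persist has an overturned proper ancestor.

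*Claim 1.* All remaining candidates in an overturned region $A$ belong to the same old group.

*Proof of Claim.* The new pivot $x$ of $A$ is lower than the old pivots of $A$ and of all its descendants in $\mathcal T$. Let $t\in A$ be a remaining candidate, and descend in $\mathcal T$ from $A$ to the open region containing $t$. Whenever the current region contains both $t$ and $x$, deleting its old pivot does not separate them, by $(*)$. So the old open region of $t$ contains $x$. At most one old open region does.

*Claim 2.* Every new group is contained in an old group.

*Proof of Claim.* Let $t$ belong to a new group $Y'$, and let $L$ be the old open region of $t$. If $L$ persists, then the new open region of $t$ is contained in $L$, and so is $Y'$. Otherwise, $L$ has an overturned ancestor $A$. Then $Y'\subseteq A$, and Claim 1 applies.

*Claim 3.* If $Y$ is selected and $B_Y$ persists, then every new group $Y'\subseteq Y$ has at most $|Y|/2$ nodes.

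*Proof of Claim.* Write $K=K_Y$. Descend in $\mathcal T'$ from $B_Y$ to the open region $L'$ containing $Y'$. Since $K$ is a clique in $\ker B_Y$, the following holds as long as all pivots deleted on the way belong to $K$: every node of $K$ in the current region lies in its kernel.

Suppose first that all pivots on the way belong to $K$. Since $K$ is queried and $L'$ is open, $L'$ is disjoint from $K$. So $L'$ is a connected subset of $B_Y\setminus K$, and it meets $\ker B_Y$.

Otherwise, let $B$ be the first region on the way whose pivot $v$ is not in $K$. The nodes of $K\cap B$ are queried nodes of $\ker B$, so they are higher than $v$. By $(*)$, every node of $Y'$ is joined to $v\in\ker B_Y$ by a path in $B\setminus K$.

In both cases, $Y'$ lies in one component of $B_Y\setminus K$ that meets $\ker B_Y$. The claim follows from Lemma 6.

We now compare the weights. Let $\delta$ be the decrease of the total weight. By Claim 2, each old group is replaced by disjoint subsets of itself, so its contribution does not grow.

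Distinct groups have distinct regions $B_Y$, because $Y$ holds more than half of the weight of $B_Y$. The regions of the selected groups are pairwise incomparable and together contain all groups. Hence, the selected groups have total weight more than $W/2$. Write this weight as $a+b$. Here $a$ accounts for the selected groups $Y$ for which $B_Y$ persists or no candidate remains, and $b$ accounts for the others.

A group counted in $a$ contributes at most $|Y|\cdot|Y|/2$ after the round, by Claim 3. Thus, $\delta\ge a/2$.

For a group $Y$ counted in $b$, some proper ancestor $A$ of $B_Y$ is overturned. The choice of $B_Y$ gives $w(A)\ge2w(Y)$. By Claim 1, all other groups in $A$ disappear, and their weight is at least $w(Y)$. Claim 1 also shows that different groups counted in $b$ have different, and hence disjoint, regions $A$. Thus, $\delta\ge b$.

Together, $3\delta\ge a+b>W/2$. $\square$

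*Proof of Theorem 3.* For $n=1$ no query is needed, so let $n\ge2$. The minimizer is consistent, so by Lemma 5(c) it remains a candidate as long as it is unqueried. It has therefore been queried when $X$ becomes empty, and the output is correct.

By Lemma 5(b), the number of queries in a round is at most
$$\sum_{Y\text{ selected}}|K_Y|\le\sum_{Y\text{ selected}}c(\ker B_Y)\le c(G).$$
The total weight starts at $n^2$ and is at least $1$ while $X\neq\emptyset$. Since $(5/6)^8<1/4$, Lemma 7 shows that $X$ is empty after $\lceil8\log n\rceil$ rounds. The tree has at most $2n$ regions, since pivots are distinct and open regions are disjoint. So every step takes polynomial time. $\square$

Theorems 2 and 3 together with Lemma 3 give the following corollary:

**Corollary 1.** *For every class of connected graphs, the following statements are equivalent:*

1. *Peakless functions can be minimized deterministically with $(\log n)^{O(1)}$ queries.*
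2. *Peakless functions can be minimized by a randomized algorithm with $(\log n)^{O(1)}$ queries.*
3. *The nested degree is at most $(\log n)^{O(1)}$.*

*On $3$-connected planar graphs, $O(\log n)$ queries suffice regardless of the maximum degree.*

### 3.4 Limits of Further Improvement

The lower bound of Theorem 2 is tight up to one query on stars and complete graphs, where $c(G)=n$. The next theorem shows that the logarithmic factor in the upper bound is needed too, even for $c(G)$ as large as $n^{1-\varepsilon}$ with fixed $\varepsilon>0$.

**Theorem 4.** *For all $k\ge1$ and $m\ge3$, there is a chordal graph $G$ with $km+1$ nodes, $c(G)=3k+1$, and $q(G)\ge k\log(m+1)$.*

*Proof.* Join a node $z$ to all nodes of $k$ disjoint paths with $m$ nodes each. Choosing $z$ in (2) gives $3k+1$, and every other choice gives at most $4$.

An adversary sets $f(z)=0$. On each path it maintains an interval $I$ of unqueried nodes, initially the whole path. The nodes outside $I$ have distinct positive values that decrease towards $I$. When a node of $I$ is queried, the adversary keeps the larger remaining side and fixes the values of the rest. The quantity $|I|+1$ shrinks by a factor of at most two.

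After fewer than $k\log(m+1)$ queries, some interval still contains a node $x$. Complete the answers to an injective peakless function with minimizer $z$, in which $x$ is the lowest node of its path. By Lemma 4(b), the answers also fit a function with unique minimizer $x$. $\square$

One might hope that a finer efficiently computable parameter determines $q(G)$ up to a constant factor. This is impossible unless $\mathrm P=\mathrm{NP}$.

**Theorem 5.** *For every constant $\alpha\ge1$, it is NP-hard to approximate $q(G)$ within factor $\alpha$, even on chordal graphs. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm minimizes peakless functions with at most $\alpha\,q(G)$ queries on every chordal graph $G$.*

*Proof.* We use the following result of Dinur, Guruswami, Khot, and Regev [5]. For every $\varepsilon>0$ there is an $r$ such that, given an $r$-uniform hypergraph on $k$ vertices with vertex cover number $\tau$, it is NP-hard to distinguish $\tau\le\varepsilon k$ from $\tau\ge(1-\varepsilon)k$. Their vertex weights are removed by the usual replication of vertices.

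Fix an integer $L>20\alpha$ and let $\varepsilon=1/L$. By taking disjoint copies, we may assume that $k\ge8$ is even and that each vertex lies in at most $\varepsilon k$ hyperedges.

Let $G_0$ consist of a single root. The graph $G_j$ consists of a clique $M$ on the $k$ vertices, a root $\rho$ adjacent to all of $M$, and a copy $G^e$ of $G_{j-1}$ for each hyperedge $e$. The root $\rho_e$ of $G^e$ is joined to the nodes of $e\subseteq M$. The graph $G_L$ has polynomial size. It is chordal because it arises by gluing complete graphs along cliques.

*Suppose that $\tau\le\varepsilon k$.* In the current copy of $G_j$, query a minimum vertex cover in $M$, and let $w$ be its lowest node. Query $\rho_e$ for all $e\ni w$. If some $\rho_e$ is lower than $w$, continue in $G^e$. Stop if there is none, or on reaching a copy of $G_0$. Finally, query the root and the clique $M$, if present, of the last two copies visited. This takes at most $2\varepsilon kL+2(k+1)\le5k$ queries.

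To see that the minimizer $t$ is among them, suppose that $t\in G^e$. Extending an induced path from $t$ to $\rho_e$ shows that $f(\rho_e)<f(s)<f(s')$ for all $s\in e$ and $s'\in M\setminus e$. The cover meets $e$, so $w\in e$ and $\rho_e$ is lower than $w$. For any other $e'\ni w$, the induced path $(\rho_e,w,\rho_{e'})$ shows that $\rho_{e'}$ is higher than $w$. So the search moves to $G^e$.

It therefore reaches the copy in which $t$ is the root or belongs to $M$. If it then enters a further copy, the root of that copy is its lowest node, and by (1) the search stops there. Hence, $q(G_L)\le5k$.

*Suppose that $\tau\ge k/2$.* An adversary answers the first $k/2-2$ queries by *marking* nodes of $M$, giving them the values $k,k-1,\dots$ in turn. A query to an unmarked node of $M$ marks that node. A query in $G^e$ marks a node of $e$, unless one is already marked. The root $\rho$ receives a value above $k$. Each copy $G^e$ with a marked node in $e$ receives an injective peakless function with values above $k$ and minimizer $\rho_e$.

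At least two hyperedges remain without a marked node, since otherwise $\tau\le k/2-1$. For either of them, say $e$, the adversary can complete the function as follows. It assigns the unused values in $\{1,\dots,k\}$ to the rest of $M$, with the lowest ones on $e$. It gives the other copies values above $k$ as before, and it places an arbitrary injective peakless function with negative values on $G^e$. The lower neighbors of every node then form a clique, so with distinct values the function is peakless.

Thus, the algorithm cannot have stopped, and the adversary repeats its strategy in the untouched copy $G^e$. This gives $q(G_L)\ge L(k/2-2)\ge Lk/4>5\alpha k$, which proves the first statement.

For the second statement, run the algorithm against this polynomial-time adversary. If $\tau\ge k/2$, the adversary always has two unmarked hyperedges left and forces more than $5\alpha k$ queries. If $\tau\le\varepsilon k$, either the adversary runs out of such hyperedges or the algorithm stops within $5\alpha k$ queries. This distinguishes the two cases. $\square$

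## 4 Related Work

Our results connect work on peakless functions with work on searching in chordal graphs and on certificates in query complexity.

*Peakless functions and graph search.* Chepoi [2] introduced peakless functions on graphs and related them to total convexity and to chordal structure. Section 3.1 builds on this theory. The closest work is that of Sandrock et al. [13], who posed the query problem and showed that a graph is chordal exactly if every node can be a unique minimizer. Their algorithm simulates the edge queries of Dereniowski et al. [4], whose framework extends the binary search in graphs of Emamjomeh-Zadeh et al. [6]. Such a simulation cannot yield Theorem 3. On a path with one added universal node, every edge query has an answer that excludes at most two targets, although the nested degree is at most $4$. On trees, optimal edge-query strategies can be computed in linear time [11]. When $c(G)$ is close to $\Delta$, Theorem 3 does not improve the bound of [13].

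*Searching in chordal graphs.* Injective peakless functions are reversed perfect elimination orderings, which also arise in causal discovery. Choo et al. [3] use clique separators to orient a causal graph with $O(\log n)$ times the number of interventions needed to verify it. This guarantee is similar in form to ours. Shiragur et al. [15] find a source with $O(\log n\log\omega)$ interventions in expectation, where $\omega$ is the clique number. However, one intervention reveals the direction of all edges at a node. Obtaining this information from function values may cost the full degree, which is the cost our algorithm avoids.

*Certificates and local search.* The proof of Theorem 2 ends with a standard sensitivity argument [12]. Bounds by a certificate size times a logarithm are known from exact learning [10]. There, the logarithm is that of the number of hypotheses, and a chordal graph can have exponentially many orderings and certificates. Finding a local minimum of an arbitrary function is possible with $O((s+\Delta)\log n)$ queries, where $s$ is the separation number [14]. Brânzei et al. [1] give bounds for a limited number of rounds. These upper bounds also depend on the maximum degree.

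## 5 Future Work

The best approximation ratio achievable in polynomial time remains open. Theorem 3 gives $O(\log n)$, whereas Theorem 5 only excludes constants. The hard instances contain large cliques, so a constant ratio may be possible for bounded clique number.

A second question concerns weaker convexity assumptions. By Theorem 1, all the difficulty of peakless minimization lies in a chordal subgraph. Requiring peaklessness along only one shortest path between any two nodes gives a richer class, for example on grids. Our arguments do not apply to it, since it is not closed under restriction to connected induced subgraphs.

Finally, our algorithm relies on exact comparisons. It would be interesting to find an analogue of the nested degree for functions with a few permanently corrupted values.

## 6 Conclusion

We determined the query complexity of minimizing peakless functions on every connected graph up to a factor of $O(\log n)$. It is governed by the nested degree, which is efficiently computable and can be constant on graphs of unbounded degree. This characterizes the graph classes that admit polylogarithmically many queries. For deterministic algorithms, the logarithmic factor is necessary on some graphs, and no polynomial-time algorithm is within a constant factor of optimal on all graphs unless $\mathrm P=\mathrm{NP}$.
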